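\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newdefinition{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\begin{frontmatter}
\title{Global Drift Estimation from Local Observations for Stochastic Differential Equations Driven by Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study a stationary equation with additive fractional noise that is seen only inside a small window. For every Hurst parameter $H\neq1/2$ and in every dimension, the law of arbitrarily short pieces of trajectory in an arbitrarily small window determines the drift on the whole space. No analyticity of the drift is assumed, and the statement is false for $H=1/2$. From Nadaraya--Watson ratios at a single point we construct an estimator that is strongly consistent everywhere. We also show that independent pieces of trajectory allow no polynomial rate outside the window.
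\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $X$ solve the stochastic differential equation in $\R^d$
\begin{equation}\label{sde}
\dd X_t=b(X_t)\dd t+\sigma\dd B^H_t,\qquad X_0=x,
\end{equation}
where $B^H$ is a $d$-dimensional fractional Brownian motion (fBm) and $\theta=(H,\sigma,b)$ is unknown. The process is sampled at the times $t_k=k\alpha_n$, $k=0,\dots,n$, but a value is recorded only if it falls in a small open set $U$, called the window. Our aim is to estimate $b$ on all of $\R^d$.

For a fully observed process, parametric drifts have been studied extensively. \cite{HN} treat linear drifts by least squares. \cite{PTV} and \cite{HR} construct minimum distance estimators for nonlinear families, under an identifiability assumption on a stationary distribution.

Nonparametric work has centred on kernels $K_h=K(\cdot/h)$; see \cite{Sau}. For $H>1/2$, \cite{CM} show that the Nadaraya--Watson estimator with a pathwise integral is inconsistent, and they use a Skorokhod integral instead. \cite{HZ} consider a discrete version with a Wick product,
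\begin{equation}\label{wick}
\frac{\sum_kK_h(X_{t_k}-x_*)\diamond(X_{t_{k+1}}-X_{t_k})}{\alpha_n\sum_kK_h(X_{t_k}-x_*)}.
\end{equation}
This expression appears to be local. However, the Wick product involves the Malliavin derivative $\mathrm D_sX_t=\sigma\exp\int_s^tb'(X_r)\dd r$, and hence the unknown drift far outside the support of the kernel. \cite{Mar} obtains a computable estimator of Skorokhod type by a fixed point argument, from independent copies of the whole path.

This leads to a basic question: what do the observations retained by a kernel say about $b$? Fix $\varepsilon>0$, let $\bar X$ be a stationary solution, and put
\begin{equation}\label{Q}
Q_\theta=\operatorname{Law}\big((\bar X_{t\wedge\tau})_{0\le t\le\varepsilon}\,\big|\,\bar X_0\in U\big),\qquad \tau=\inf\{t\ge0:\bar X_t\notin U\}.
\end{equation}
We call $Q_\theta$ the window law. For $H=1/2$ and a gradient drift, changing the potential outside $U$ leaves it unchanged. For $H\ne1/2$ it is not even evident that $Q_\theta$ determines $b$ inside $U$, because the unseen past of the noise acts as a second, random drift.

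Our main result, Theorem \ref{main}, is that \emph{for every $H\neq1/2$ the window law determines $H$, $\sigma$, and $b$ on all of $\R^d$}, however small $U$ and $\varepsilon$ are. The drift need not be smooth, monotone or a gradient, and it is not assumed known anywhere.

The theorem yields an estimator. Let $K:\R^d\to[0,1]$ be Lipschitz and positive exactly on the open unit ball. Fix $x_*$ and $h>0$, and let $U$ be the open ball with centre $x_*$ and radius $h$. Enumerate as $F_1,F_2,\dots$ the path functionals
\[
F(\omega)=\exp\Big(\mathrm i\sum_{l=1}^p\xi_l\cdot\omega_{r_l}\Big)\inf_{0\le s\le r}K_h(\omega_s-x_*),
\]
with $p\ge1$, $\xi_l\in\mathbb Q^d$ and rational $0\le r_l\le r\le\varepsilon$. Put $X^n_t=X_{t_k}$ for $t_k\le t<t_{k+1}$, and
\[
\hat m_j=\frac{\sum_kF_j(X^n_{t_k+\cdot})}{\sum_kK_h(X_{t_k}-x_*)},\qquad m_j(\theta)=\frac{\E_\theta F_j(\bar X)}{\E_\theta K_h(\bar X_0-x_*)},
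\]
where the sums run over $t_k+\varepsilon\le t_n$ and $0/0=0$. Given a compact parameter set $\Theta$, we take a measurable minimizer
\begin{equation}\label{est}
\hat\theta_n=(\hat H_n,\hat\sigma_n,\hat b_n)\in\operatorname*{arg\,min}_{\theta\in\Theta}\sum_{j\ge1}2^{-j}|\hat m_j-m_j(\theta)|.
\end{equation}
This statistic uses only the runs of consecutive observations in $U$. It needs neither their dates nor their order. Theorem \ref{cons} shows that $\hat b_n\to b$ almost surely, uniformly on every compact subset of $\R^d$. We do not obtain a rate of convergence. Theorem \ref{lower} shows that, for independent samples from $Q_\theta$, no estimator has a polynomial rate outside $U$.

We know of no earlier result of this kind for fBm. The closest analogue is the fractional Calder\'on problem of \cite{GSU}, where measurements on small exterior sets determine a potential. There the operator is nonlocal in space and the experimenter chooses the inputs. Here the paths are continuous and observation is passive. For Brownian diffusions, \cite{BC} and \cite{AM} recover coefficients in an unobserved region from exit times or transition probabilities. Those data concern paths that visit the region between two measurements, and Eq. (\ref{Q}) contains no such paths.

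The proof combines several classical ideas. We split the noise into history and innovation as in \cite{Hai} and \cite{LPS}, and treat the history as the signal in a filtering problem. Needle variations, familiar from optimal control, then separate $b$ from the filter inside $U$. Next, completeness of exponential families, used for instrumental variables by \cite{NP}, recovers the joint law of the present position and the entire past noise. Finally we use that noise as a control to explore the rest of the space.

Section \ref{sec2} contains the assumptions and a representation of the memory of fBm. Section \ref{sec3} proves identifiability. Section \ref{sec4} proves consistency and the lower bound.

\section{Preliminaries}\label{sec2}
Let $W$ be a two-sided Brownian motion in $\R^d$ and put $a=H-\frac12$. Following \cite{MVN}, we take
\begin{equation}\label{mvn}
B^H_t=\frac1{\Gamma(1+a)}\int_\R\big[(t-s)_+^a-(-s)_+^a\big]\dd W_s,
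\end{equation}
the usual normalizing constant being absorbed in $\sigma$. Let $\mathcal W_t$ be generated by the increments of $W$ before time $t$.

A \emph{stationary solution} is a continuous process $(\bar X_t)_{t\in\R}$ that satisfies the differential equation in Eq. (\ref{sde}) and has two further properties. The law of $(\bar X_{t+\cdot},W_{t+\cdot}-W_t)$ does not depend on $t$, and the increments of $W$ after $t$ are independent of the $\sigma$-algebra $\mathcal G_t$ generated by $\mathcal W_t$ and $(\bar X_s)_{s\le t}$. We do not require $\bar X$ to be a function of $W$.

Our conditions are listed below. Identifiability needs only the first two.
\begin{enumerate}[i.]
\item\label{a1} $H\in(0,1)$, $\sigma$ is symmetric and positive definite, $b$ is locally Lipschitz, and $(b(x)-b(y))\cdot(x-y)\le L|x-y|^2$ for some $L$.
\item\label{a2} A stationary solution exists. If there are several, any one may be used in Eq. (\ref{Q}).
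\item\label{a3} $\theta$ belongs to a known set $\Theta$, which is compact when drifts carry the topology of locally uniform convergence. Every element of $\Theta$ satisfies \ref{a1}, $H\ne\frac12$, $b\in C^1$ and
\[
|b(x)-b(y)|\le L|x-y|,\qquad (b(x)-b(y))\cdot(x-y)\le M_0-M|x-y|^2,
\]
with common constants $L,M_0,M>0$.
\item\label{a4} $\alpha_n\to0$ and $n\alpha_n\to\infty$.
\end{enumerate}
For example, the drifts that satisfy the inequalities in \ref{a3}, and have $|b(0)|\le L$ and an $L$-Lipschitz derivative, form a compact set.

We use the following result of \citet[Theorems 1.2 and 1.3]{Hai}.
\begin{thm}\label{erg}
Under condition \ref{a3}, a stationary solution $\bar X$ exists and is unique in law. For the solution of Eq. (\ref{sde}), the law of $(X_{t+s})_{s\ge0}$ converges in total variation to that of $(\bar X_s)_{s\ge0}$ as $t\to\infty$.
\end{thm}
Uniqueness implies that $\bar X$ is ergodic. Convergence of time averages is a shift invariant event, so for every bounded measurable $F$,
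\begin{equation}\label{birk}
\frac1T\int_0^TF(X_{t+\cdot})\dd t\to\E F(\bar X)\quad\text{a.s.}
\end{equation}

For continuous $w$ with $w_0=0$, let $\Phi_t(x,w)$ solve $y_t=x+\int_0^tb(y_s)\dd s+w_t$. Under condition \ref{a1}, Gronwall's inequality applied to $|y-w|^2$ shows that $\Phi$ is globally defined and bounded on bounded sets. It is continuous in $(t,x,w)$.

Write $I^cf(t)=\Gamma(c)^{-1}\int_0^t(t-s)^{c-1}f(s)\dd s$ for $c>0$, and $I^c=\frac{\dd}{\dd t}I^{1+c}$ for $-1<c\le0$. Let $C^\gamma_0$ denote the $\gamma$-H\"older paths on $[0,T]$ that vanish at $0$. If $\gamma$ and $\gamma-a$ lie in $(0,1)$, then $I^a$ is an isomorphism from $C_0^{\gamma-a}$ onto $C_0^\gamma$ with inverse $I^{-a}$ \citep[Sections 3 and 13]{SKM}. We fix $\gamma$ with $\max(a,0)<\gamma<H$.

Let $\mathcal O$ be the Polish space of holomorphic maps $\{\operatorname{Re}s>0\}\to\mathbb C^d$ that are real on the real axis. Put $\|\mu\|_*^2=\int_1^\infty s^{2a-1}|\mu_s|^2\dd s$.

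\begin{prop}\label{mem}
Let $H\ne\frac12$. There is a centred Gaussian element $\mu$ of $\mathcal O$ such that:
\begin{enumerate}[(a)]
\item $B^H=I^a\big(W+\int_0^\cdot\mu_s\dd s\big)$ on $[0,\infty)$;
\item $\mu$ generates $\mathcal W_0$ up to null sets;
\item $\|\mu\|_*$ and every continuous seminorm of $\mu$ have exponential moments of all orders.
\end{enumerate}
\end{prop}
\noindent\textbf{Proof of Proposition \ref{mem}}.
With $\tilde W_u=-W_{-u}$, define
\[
\mu_s=\int_0^\infty G(s,u)\dd\tilde W_u,\qquad G(s,u)=\frac{\sin\pi a}{\pi}\,\frac{(u/s)^a}{s+u}.
\]
The same kernel occurs in the coupling of \cite{Hai}. Since $|a|<\frac12$, integration by parts gives a holomorphic version of $\mu$, and $\E|\mu_s|^2=C/s$ for $s>0$. Thus $\mu$ is integrable at $0$ and $\E\|\mu\|_*^2<\infty$. Fernique's theorem gives (c).

The Beta integral
\[
\frac{\sin\pi a}\pi\int_0^t\Big(\frac{t-s}s\Big)^a\frac{\dd s}{s+u}=\Big(1+\frac tu\Big)^a-1
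\]
and the stochastic Fubini theorem show that $I^{1+a}\mu$ is the contribution of $s<0$ to Eq. (\ref{mvn}). The contribution of $s>0$ is $I^aW$. This proves (a).

If $f\in L^2(0,\infty)$ is orthogonal to every $G(s,\cdot)$, then the Stieltjes transform of $u^af(u)$ vanishes, so $f=0$. Hence the coordinates of the $\mu_s$ span a dense subspace of the Gaussian space of $\tilde W$, which gives (b).
\hfill$\square$

By (a), which holds with $\mu=0$ when $H=\frac12$, the conditional law of $B^H|_{[0,1]}$ given $\mathcal G_0$ has full support among continuous paths starting at $0$. In particular $\Pb(\bar X_0\in U)=\Pb(\bar X_1\in U)>0$ for every nonempty open $U$, so $Q_\theta$ is well defined.

\section{Identifiability of the drift function}\label{sec3}
Throughout this section, $\theta_i=(H_i,\sigma_i,b_i)$, $i=1,2$, satisfy conditions \ref{a1} and \ref{a2}, and $H_1\ne\frac12$. We suppose that their stationary solutions $X^1,X^2$ have the same window law $Q$, and we put $g=b_1-b_2$. Equality of window laws passes to smaller windows, so we may take $U$ bounded and convex. Five lemmas prepare the proof that $\theta_1=\theta_2$.

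\begin{lem}\label{l0}
We have $H_1=H_2$ and $\sigma_1=\sigma_2$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l0}}.
Choose $r\in(0,\varepsilon)$ with $Q(\tau>r)>0$, and let $\Delta_kX$ be the increments over the partition of $[0,r]$ into $n$ equal parts. Self-similarity and the ergodicity of fractional Gaussian noise give
\[
n^{2H_i-1}\sum_k\Delta_kX^i(\Delta_kX^i)^{\mathsf T}\to c(H_i)r^{2H_i}\sigma_i^2\quad\text{in probability},
\]
with $c(H_i)>0$. The drift is negligible because $H_i<1$. On $\{\tau>r\}$ the sum is a function of the stopped path, so both the exponents and the limits agree.
\hfill$\square$

We now apply the map $x\mapsto\sigma^{-1}x$ and assume that $\sigma$ is the identity. This preserves the convexity of $U$, the local Lipschitz property and the stated properties of $\Phi$, which are all that we use.

For $\omega\in C^\gamma([0,\varepsilon])$, define the non-anticipating functionals
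\[
Z=I^{-a}(\omega-\omega_0),\qquad \beta^i=I^{-a}[b_i(\omega)],\qquad Y^i=Z-\int_0^\cdot\beta^i_s\dd s.
\]
Note that $I^{-a}$ maps the constant $1$ to $e_a(t)=t^{-a}/\Gamma(1-a)$. The path is recovered as $\omega=\Phi^i(\omega_0,I^aY^i)$, and Proposition \ref{mem} gives
\begin{equation}\label{obs}
Y^i_t(X^i)=\int_0^t\mu_s\dd s+W_t.
\end{equation}

Fix $\delta\in(0,\varepsilon)$ with $Q(\tau>\delta)>0$. Let $\Pb_i$ be the conditional probability given $X^i|_{[0,\delta]}=\omega^0$, and let $\nu_i$ be the law of $\mu$ under $\Pb_i$. For $Q$-almost every $\omega^0$ with values in $U$, the following hold: $\omega^0$ is H\"older of every order below $H$, the stopped path has the same law under $\Pb_1$ and $\Pb_2$, and both $\nu_i$ satisfy Proposition \ref{mem}(c). We fix such an $\omega^0$.

Under $\Pb_i$, the increments of $W$ after $\delta$ are independent of $\mu$. Thus Eq. (\ref{obs}) is a standard filtering problem \citep[Chapters 7 and 8]{LS}. The law of $\mu$ given the path up to time $t\in[\delta,\varepsilon]$ is
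\begin{equation}\label{ks}
\pi^i_t(\dd\mu)\propto\exp\Big(\int_\delta^t\mu_s\cdot\dd Y^i_s-\frac12\int_\delta^t|\mu_s|^2\dd s\Big)\nu_i(\dd\mu).
\end{equation}
Integration by parts defines this measure for every path, and it inherits the moment bounds of $\nu_i$. The innovation $\dd V^i_t=\dd Y^i_t-\pi^i_t(\mu_t)\dd t$, $V^i_\delta=0$, is a Brownian motion in the filtration of the path. For the differentiable families of linear functionals $f_t(\mu)$ used below, the filtering equation reads
\begin{equation}\label{filter}
\dd\pi^i_t(f_t)=\pi^i_t(\partial_tf_t)\dd t+\Cov_{\pi^i_t}(f_t,\mu_t)\dd V^i_t.
\end{equation}

Let $\mathcal P$ be the set of extensions of $\omega^0$ to $[0,\varepsilon]$ that are H\"older of every order below $H$, with the $C^\gamma$ metric. Let $\mathcal P_U$ be the nonempty open subset of paths with values in $U$. Let $\mathcal Y$ be the vector space of paths on $[\delta,\varepsilon]$ that start at $0$ and are H\"older of every order below $\frac12$, with the $C^{\gamma-a}$ norm.

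The mapping properties of $I^a$ and $\Phi^i$ show that $\omega\mapsto y=Y^i-Y^i_\delta$ is a homeomorphism from $\mathcal P$ onto $\mathcal Y$. Under $\Pb_i$, the path $y$ has the positive continuous density
\begin{equation}\label{dens}
\mathcal L_i(y)=\int\exp\Big(\int_\delta^\varepsilon\mu_s\cdot\dd y_s-\frac12\int_\delta^\varepsilon|\mu_s|^2\dd s\Big)\nu_i(\dd\mu)
\end{equation}
with respect to Wiener measure, which charges every nonempty open subset of $\mathcal Y$. We obtain two principles.
\begin{enumerate}
\item[(P1)] An identity between continuous functionals that holds $\Pb_i$-almost surely on $\mathcal P_U$ holds everywhere on $\mathcal P_U$.
\item[(P2)] A function of $y$ that is real analytic along every line in $\mathcal Y$, and vanishes on the image of $\mathcal P_U$, vanishes on $\mathcal Y$.
\end{enumerate}

\begin{lem}\label{l1}
For every $\omega\in\mathcal P_U$ and $t\in[\delta,\varepsilon]$,
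\begin{equation}\label{key}
\beta^1_t-\beta^2_t=\pi^2_t(\mu_t)-\pi^1_t(\mu_t).
\end{equation}
Moreover, almost surely Eq. (\ref{key}) holds and $V^1=V^2=:V$ on $[\delta,\tau\wedge\varepsilon]$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l1}}.
Stopped at $\tau$, both $V^1$ and $V^2$ are continuous martingales under the common law of the stopped path. Since
\begin{equation}\label{dz}
\dd Z_t=\big(\beta^i_t+\pi^i_t(\mu_t)\big)\dd t+\dd V^i_t,
\end{equation}
their difference has finite variation and therefore vanishes. This proves the almost sure statements. Both sides of Eq. (\ref{key}) are continuous in $(t,\omega)$, so (P1) applies.
\hfill$\square$

For fixed $\omega$ and $t$, define the matrices
\[
\Sigma_i(s)=\Cov_{\pi^i_t}(\mu_t,\mu_s),\qquad R(s)=\Sigma_2(s)-\Sigma_1(s).
\]
They are analytic in $s>0$, and primes denote derivatives in $s$. By Rademacher's theorem we may fix a point of $U$ where $b_1$ and $b_2$ are differentiable. Let $A_1,A_2$ be their Jacobian matrices there, and put $S=A_1-A_2$.

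\begin{lem}\label{l2}
The functions $g$ and $Sb_1$ are affine on $U$, and $S$ is symmetric. For all $\omega\in\mathcal P_U$ and $t\in(\delta,\varepsilon)$,
\begin{equation}\label{ode}
R(t)=S,\qquad R'(s)+R(s)A_2=\Sigma_1(s)S\quad(s>0).
\end{equation}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l2}}.
Fix $\omega$ and $t$. For smooth $f$ and $\delta<s<t$, put
\[
Jf(s)=-\frac{\dd}{\dd s}\int_s^t\frac{(r-s)^{-a}}{\Gamma(1-a)}f(r)\dd r,\qquad p(s)=\frac{(t-s)^{-1-a}}{\Gamma(-a)}.
\]
The function $p$ is nonzero because $a\ne0$. Direct differentiation gives
\begin{equation}\label{J}
Jf(s)=O\big((t-s)^{-a}\big),\qquad (Jf)'=-p\,f(t)+J(f').
\end{equation}
If $k\in C^\gamma$ has compact support in $(\delta,t)$, then
\begin{equation}\label{dual}
\begin{gathered}
I^{-a}k(t)=\int p\,k\,\dd s,\qquad \int_\delta^tf\cdot I^{-a}k\,\dd s=\int Jf\cdot k\,\dd s,\\
\int_\delta^tf\cdot\dd(I^{-a}k)=-\int(Jf)'\cdot k\,\dd s.
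\end{gathered}
\end{equation}
For smooth $k$ these formulas follow from Fubini's theorem and integration by parts. The general case follows by mollification.

Fix $s\in(\delta,t)$ and $z\in U$. For small $\eta>0$, choose a smooth $\chi_\eta$ with values in $[0,1]$ and support in $[s,s+\eta]$, equal to $1$ on $[s+\eta^2,s+\eta-\eta^2]$. By convexity,
\[
\omega^\eta=\omega+\chi_\eta(z-\omega)\in\mathcal P_U.
\]
Write $\Delta=z-\omega_s$ and $\Delta b_i=b_i(z)-b_i(\omega_s)$, and define $\Delta g$ in the same way. We replace $\omega$ by $\omega^\eta$ in Eq. (\ref{key}). By Eq. (\ref{dual}), the left side changes by $\eta p(s)\Delta g+o(\eta)$. The exponent in Eq. (\ref{ks}) changes by
\[
-\eta\big[(J\mu)'(s)\cdot\Delta+J\mu(s)\cdot\Delta b_i\big]+o(\eta),
\]
and this change is bounded by $C\eta\|\mu\|_{C^2[\delta,t]}$. By dominated convergence, $\pi^i_t(\mu_t)$ changes by
\[
-\eta\big[(J\Sigma_i)'(s)\Delta+J\Sigma_i(s)\Delta b_i\big]+o(\eta).
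\]
Comparing the terms of order $\eta$ and using Eq. (\ref{J}), we get
\begin{equation}\label{needle}
p(s)\big[\Delta g-R(t)\Delta\big]=-J\big[R'\Delta+\Sigma_2\Delta b_2-\Sigma_1\Delta b_1\big](s),
\end{equation}
where $J$ acts on the matrices only.

Subtract Eq. (\ref{needle}) for two points $z,z'\in U$. It then holds with $\Delta=z-z'$ and $\Delta b_i=b_i(z)-b_i(z')$, which no longer depend on $s$. As $s\uparrow t$, the right side is $O((t-s)^{-a})$, whereas $p(s)$ has order $(t-s)^{-1-a}$. Hence
\[
g(z)-g(z')=R(t)(z-z').
\]
Thus $g$ is affine on $U$, and $S=R(t)$ is symmetric.

The right side of Eq. (\ref{needle}) now vanishes on $(\delta,t)$. The operator $J$ is injective: if $Jf=0$, the integral in its definition is constant and tends to $0$ at $t$, so $f=0$ by Abel inversion. By analyticity, we conclude that
\[
R'(s)\Delta+R(s)\Delta b_2=\Sigma_1(s)S\Delta\qquad(s>0).
\]
Taking $s=t$ shows that $Sb_2$, and hence $Sb_1$, is affine on $U$. Differentiating in $z$ at the chosen point gives Eq. (\ref{ode}).
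\hfill$\square$

An affine difference of drifts still has to be excluded. For this we use the behaviour of $\mu_s$ as $s\to\infty$, far beyond the interval of observation.

\begin{lem}\label{l3}
We have $b_1=b_2$ on $U$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l3}}.
\emph{Step 1: an algebraic identity.} Put $D^{j}_t=\pi^2_t(\mu_t^{(j)})-\pi^1_t(\mu_t^{(j)})$, where $\mu^{(j)}$ is the $j$th derivative. By Eq. (\ref{filter}) and Lemma \ref{l1}, on $[\delta,\tau\wedge\varepsilon]$ we have
\begin{equation}\label{dD}
\dd D^{j}_t=D^{j+1}_t\dd t+R^{(j)}(t)^{\mathsf T}\dd V_t.
\end{equation}
Lemmas \ref{l1} and \ref{l2} give
\begin{equation}\label{D0}
D^0_t=SZ_t+g(\omega_0)e_a(t),\qquad S\beta^1_t=SA_1Z_t+Sb_1(\omega_0)e_a(t).
\end{equation}
Compare the finite variation parts of the first identity, using Eq. (\ref{dz}). We obtain
\[
D^1_t=SA_1Z_t+S\pi^1_t(\mu_t)+Sb_1(\omega_0)e_a(t)+g(\omega_0)e_a'(t).
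\]
The martingale parts of this identity give $R'(t)^{\mathsf T}=SA_1+S\Sigma_1(t)$. On $\mathcal P_U$, which has positive probability, Eq. (\ref{ode}) gives $R'(t)^{\mathsf T}=S\Sigma_1(t)-A_2^{\mathsf T}S$. Therefore
\begin{equation}\label{ric}
SA_1=-A_2^{\mathsf T}S,\qquad SA_2+A_2^{\mathsf T}S=-S^2.
\end{equation}

\emph{Step 2: a decaying mode.} Suppose that $S\ne0$. By Eq. (\ref{ric}), $\ker S$ is invariant under $A_1$, and hence under $A_2$. On $\mathbb C^d/\ker S$, the maps $A_1$ and $-A_2$ are adjoint for the nondegenerate bilinear form induced by $S$. They therefore have the same eigenvalues.

Let $\lambda$ be an eigenvalue of $A_2$ on this quotient. Choose $v$ with $q=Sv\ne0$ and $A_2v-\lambda v\in\ker S$. Eq. (\ref{ric}) gives $2(\operatorname{Re}\lambda)v^*Sv=-|q|^2$, so $\operatorname{Re}\lambda\ne0$. Thus one of $A_1,A_2$ has an eigenvalue with negative real part on the quotient. Exchanging the two models if necessary, we may assume $\operatorname{Re}\lambda<0$.

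The restriction of $R(s)$ to $\ker S$ solves a homogeneous linear equation by Eq. (\ref{ode}), and it vanishes at $s=t$. It therefore vanishes for all $s$, and Eq. (\ref{ode}) yields
\[
\frac{\dd}{\dd s}\big(e^{\lambda s}R(s)v\big)=e^{\lambda s}\Sigma_1(s)q.
\]
Since $\pi^i_t(\|\mu\|_*^2)<\infty$, both $e^{\lambda s}R(s)v$ and its derivative are integrable on $(t,\infty)$. Hence
\[
-e^{\lambda t}q=\int_t^\infty e^{\lambda s}\Sigma_1(s)q\,\dd s.
\]
Let $\zeta(s)$ be the real or imaginary part of $e^{\lambda s}q$, chosen not identically zero. Put $\xi_t=\int_t^\infty\zeta(s)\cdot\mu_s\dd s$. We have shown that
\begin{equation}\label{cov}
\zeta(t)+\Cov_{\pi^1_t}(\mu_t,\xi_t)=0,\qquad \delta<t<\varepsilon,
\end{equation}
for every $\omega\in\mathcal P_U$. By Eq. (\ref{ks}) and the moment bounds, the left side is real analytic along lines as a function of $Y^1-Y^1_\delta$. By (P2), Eq. (\ref{cov}) holds on all of $\mathcal P$.

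\emph{Step 3: a negative variance.} We work under $\Pb_1$, without stopping. Put
\[
\Xi=\xi_\delta+\int_\delta^\varepsilon\zeta\cdot\dd W=\xi_\varepsilon+\int_\delta^\varepsilon\zeta\cdot\dd Y^1.
\]
By Eq. (\ref{filter}) and Eq. (\ref{cov}),
\[
\dd\Big(\pi^1_t(\xi_t)+\int_\delta^t\zeta\cdot\dd Y^1\Big)=\big(\Cov_{\pi^1_t}(\mu_t,\xi_t)+\zeta(t)\big)\cdot\dd V^1_t=0.
\]
So the conditional expectation of $\Xi$ given the path up to time $\varepsilon$ is constant. In particular $\Xi$ is uncorrelated with $Y^1_t-Y^1_\delta$. By Eq. (\ref{obs}), this means that
\[
\int_\delta^t\big(\Cov_{\nu_1}(\mu_s,\xi_\delta)+\zeta(s)\big)\dd s=0,\qquad\delta<t<\varepsilon.
\]
The integrand is analytic, so it vanishes for all $s>0$. Taking its scalar product with $\zeta(s)$ and integrating over $(\delta,\infty)$, we find
\[
\operatorname{Var}_{\nu_1}(\xi_\delta)=-\int_\delta^\infty|\zeta(s)|^2\dd s<0.
\]
This contradiction proves that $S=0$.

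\emph{Step 4: the constant.} Now $g$ equals a constant $c$ on $U$, and $D^0_t=c\,e_a(t)$ by Eq. (\ref{D0}). Eq. (\ref{dD}) and induction give $D^j_t=c\,e_a^{(j)}(t)$ for all $j$. Taking $t=\delta$ and using analyticity, we get
\[
\nu_2(\mu_s)-\nu_1(\mu_s)=c\,e_a(s)\qquad(s>0).
\]
The left side has finite $\|\cdot\|_*$ norm, while $\int_1^\infty s^{2a-1}e_a(s)^2\dd s=\infty$. Hence $c=0$.
\hfill$\square$

\begin{lem}\label{l4}
The conditional law of $\big(X^i_0,(W_s)_{s\le0}\big)$ given $X^i_0\in U$ is the same for $i=1,2$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l4}}.
By Lemma \ref{l3}, $Y^1=Y^2$ on $\mathcal P_U$. Equality of the stopped laws and (P1) show that the densities in Eq. (\ref{dens}) agree on the image of $\mathcal P_U$. By (P2), they agree on $\mathcal Y$.

Take $y$ to be a polynomial. Then the linear functionals $\int_\delta^\varepsilon s^k\mu_s\dd s$, $k\ge0$, have the same joint Laplace transforms under the two finite measures
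\[
\exp\Big(-\frac12\int_\delta^\varepsilon|\mu_s|^2\dd s\Big)\nu_i(\dd\mu).
\]
These functionals are continuous and separate the points of $\mathcal O$, so they generate its Borel $\sigma$-algebra. Thus $\nu_1=\nu_2$.

This holds for almost every $\omega^0$ with values in $U$. Given $X^i_0\in U$, the laws of $(X^i_0,\mu)$ restricted to $\{\tau>\delta\}$ are therefore equal. Let $\delta\downarrow0$ and apply Proposition \ref{mem}(b).
\hfill$\square$

We can now pass from the window to the whole space.

\begin{thm}\label{main}
Let $\theta_1$ and $\theta_2$ satisfy conditions \ref{a1} and \ref{a2}, with $H_1\ne\frac12$. Suppose that $Q_{\theta_1}=Q_{\theta_2}$ for some nonempty open $U\subset\R^d$ and some $\varepsilon>0$. Then $H_1=H_2$, $\sigma_1=\sigma_2$, and $b_1=b_2$ on $\R^d$.
\end{thm}
\noindent\textbf{Proof of Theorem \ref{main}}.
By Lemma \ref{l0}, it remains to show that $g=0$, with $\sigma$ normalized as above. Let $\rho^i_t$ be the conditional law of $X^i_t$ given $\mathcal W_t$. It is also the conditional law given all of $W$, because later increments are independent of $\mathcal G_t$. We regard $\rho^1_t$ and $\rho^2_t$ as random measures on the same Wiener space.

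Put $\kappa=\Pb(X^1_0\in U)/\Pb(X^2_0\in U)$. By Lemma \ref{l4} and stationarity, for each $t$ we have $\rho^1_t=\kappa\rho^2_t$ on $U$ almost surely. Since $X^i_t=\Phi^i_t(X^i_0,B^H)$, the identity
\begin{equation}\label{ctrl}
\int f\big(\Phi^1_t(x,w)\big)\rho^1_0(\dd x)=\kappa\int f\big(\Phi^2_t(x,w)\big)\rho^2_0(\dd x),\qquad f\in C_c(U),
\end{equation}
holds almost surely for $w=B^H$ and all rational $t\in(0,1]$. Given $\mathcal W_0$, the measures $\rho^i_0$ are fixed and $B^H$ has full support. By continuity, we can therefore fix one realization of $(\rho_0^1,\rho_0^2)$ for which Eq. (\ref{ctrl}) holds for all $t\in(0,1]$ and all continuous $w$ with $w_0=0$.

Let $z,z'\in\R^d$. Choose uniformly bounded continuous paths $w^n$ with $w^n_0=0$, $w^n_s\to z$ for $0<s<t$, and $w^n_t=z+z'$. Gronwall's inequality, applied to $\Phi^i(x,w^n)-w^n$, gives
\[
\Phi^i_t(x,w^n)\to\phi^i_t(x+z)+z',
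\]
where $\phi^i$ is the flow of $\dot y=b_i(y)$. The sets $U-z'$ cover $\R^d$. Bounded convergence and a partition of unity thus give
\begin{equation}\label{flow}
\int f\big(\phi^1_t(x+z)\big)\rho^1_0(\dd x)=\kappa\int f\big(\phi^2_t(x+z)\big)\rho^2_0(\dd x),\qquad f\in C_c(\R^d).
\end{equation}
Comparing total masses gives $\kappa=1$, and letting $t\downarrow0$ gives $\rho^1_0=\rho^2_0=:\rho$.

For $f\in C_c^\infty(\R^d)$, we differentiate Eq. (\ref{flow}) at $t=0$. This is allowed because $\nabla f\cdot b_i$ is bounded. We get
\[
\int\nabla f(x+z)\cdot g(x+z)\rho(\dd x)=0\qquad(z\in\R^d).
\]
Take $f(y)=\chi(y-z)\psi(y)$ with $\chi,\psi\in C_c^\infty(\R^d)$, and integrate in $z$:
\begin{equation}\label{last}
\Big(\int\nabla\chi\,\dd\rho\Big)\cdot\int\psi g\,\dd y+\Big(\int\chi\,\dd\rho\Big)\int\nabla\psi\cdot g\,\dd y=0.
\end{equation}
The linear map $\chi\mapsto(\int\chi\,\dd\rho,\int\nabla\chi\,\dd\rho)$ is onto $\R^{1+d}$. Otherwise $c_0\rho=c\cdot\nabla\rho$ as distributions for some $(c_0,c)\ne0$, and the Fourier transform would satisfy $(c_0-\mathrm ic\cdot\xi)\hat\rho(\xi)=0$. That is impossible, because $\hat\rho\ne0$ near the origin. Hence Eq. (\ref{last}) gives $\int\psi g\,\dd y=0$ for all $\psi$, and $g=0$.
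\hfill$\square$

\begin{rmk}
The exclusion of $H=\frac12$ is necessary in every dimension. In that case, with identity $\sigma$ and $b=-\nabla P$ for a confining potential $P$, the stationary density is proportional to $e^{-2P}$. A smooth compactly supported change of $P$ outside $\bar U$ alters neither the law of $\bar X_0$ given $\bar X_0\in U$ nor the dynamics before $\tau$.
\end{rmk}

\section{Asymptotic behavior of the estimator}\label{sec4}
We return to the estimator in Eq. (\ref{est}). Two lemmas reduce its consistency to Theorem \ref{main}.

\begin{lem}\label{l5}
Under conditions \ref{a3} and \ref{a4}, $\hat m_j\to m_j(\theta)$ almost surely for every $j$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l5}}.
Each $F_j$ is bounded and Lipschitz for the uniform norm. Put
\[
\varpi_\eta(t)=1\wedge\sup\big\{|X_u-X_v|:u,v\in[(t-1)_+,t+\varepsilon],\ |u-v|\le\eta\big\}.
\]
If $t_k\le t<t_{k+1}$ and $2\alpha_n\le\eta\le1$, then
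\[
|F_j(X^n_{t_k+\cdot})-F_j(X_{t+\cdot})|\le C_j\varpi_\eta(t).
\]
By Eq. (\ref{birk}), the time average of $\varpi_\eta$ converges almost surely to a constant, and this constant tends to $0$ with $\eta$. Applying Eq. (\ref{birk}) also to $F_j$, we get $n^{-1}\sum_kF_j(X^n_{t_k+\cdot})\to\E F_j(\bar X)$ almost surely. The denominator of $\hat m_j$ is the case $r=0$, $\xi_l=0$, and its limit is positive.
\hfill$\square$

\begin{lem}\label{l6}
Under condition \ref{a3}, the map $m=(m_j)_{j\ge1}$ is injective on $\Theta$, and each $m_j$ is continuous.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l6}}.
Suppose that $m(\theta_1)=m(\theta_2)$. For rational $r\le\varepsilon$, weight the two stationary laws on $C([0,r])$ by $\inf_{s\le r}K_h(\omega_s-x_*)$. Their characteristic functions show that the weighted measures are proportional, with a factor independent of $r$. The weight is positive exactly on $C([0,r];U)$, so we may divide by it there. The case $r=0$ identifies the factor as the ratio of the two probabilities of $\{\bar X_0\in U\}$.

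Conditionally on $\bar X_0\in U$, the two laws thus agree on the events $\{\bar X|_{[0,r]}\in A\}$ with Borel $A\subset C([0,r];U)$. These events form a $\pi$-system that generates the $\sigma$-algebra of the continuous stopped path. So $Q_{\theta_1}=Q_{\theta_2}$, and Theorem \ref{main} gives $\theta_1=\theta_2$.

For continuity, let $\dd O=-O\dd t+\sigma\dd B^H$ and take $O_0=X_0=0$. Condition \ref{a3} gives
\[
\frac{\dd}{\dd t}|X_t-O_t|^2\le-M|X_t-O_t|^2+C(1+|O_t|^2).
\]
The variance of $O_t$ is bounded uniformly in $t$ and $\theta\in\Theta$. By Theorem \ref{erg}, $\sup_\Theta\E_\theta|\bar X_0|^2<\infty$.

If $\theta_n\to\theta$, the corresponding triples $(\bar X,W,B^{H_n})$ are therefore tight in $C(\R)$. Eq. (\ref{mvn}) passes to any weak limit, because its kernel is continuous in $H$ in $L^2$. So do the integral equation, stationarity and the independence of future increments. Every limit is thus a stationary solution for $\theta$. Uniqueness in law gives $m_j(\theta_n)\to m_j(\theta)$.
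\hfill$\square$

\begin{thm}\label{cons}
Assume conditions \ref{a3} and \ref{a4}, and fix any $x_*\in\R^d$, $h>0$ and $\varepsilon>0$. Then, almost surely, $\hat H_n\to H$, $\hat\sigma_n\to\sigma$ and
\[
\sup_{|y|\le r}|\hat b_n(y)-b(y)|\to0\qquad\text{for every }r>0.
\]
\end{thm}
\noindent\textbf{Proof of Theorem \ref{cons}}.
All the $\hat m_j$ and $m_j$ have modulus at most $1$. By Eq. (\ref{est}) and Lemma \ref{l5},
\[
\sum_j2^{-j}|m_j(\hat\theta_n)-m_j(\theta)|\le2\sum_j2^{-j}|\hat m_j-m_j(\theta)|\to0\quad\text{a.s.}
\]
By Lemma \ref{l6} and compactness, $m$ has a continuous inverse on its image. Hence $\hat\theta_n\to\theta$ in $\Theta$.
\hfill$\square$

With the law of large numbers in place of Lemma \ref{l5}, the same proof applies to independent samples from $Q_\theta$. In that experiment convergence outside the window is necessarily slow, even if the drift is known near the window.

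\begin{thm}\label{lower}
Let $d=1$, $\sigma=1$, $H\neq\frac12$, $U=(-1,1)$ and $\varepsilon\le1$. For an integer $p\ge1$, let $\mathcal B$ consist of the drifts $b(x)=-x+g(x)$, with $g$ smooth, supported in $[2,3]$, and $\max_{j\le p}\|g^{(j)}\|_\infty\le\frac12$. There is a constant $C$ such that, for large $N$, every estimator $\tilde b$ based on $N$ independent samples from $Q_\theta$ satisfies
\[
\sup_{b\in\mathcal B}\E\sup_{[2,3]}|\tilde b-b|\ge\exp\big(-C\sqrt{\log N\log\log N}\big).
\]
\end{thm}
\noindent\textbf{Proof of Theorem \ref{lower}}.
We use the entropy method of \cite{Man}. Put $\ell=2\log N$ and $r=\ell^{-1/H}$. Constants depend only on $H$ and $p$, and may change from line to line.

\emph{Step 1: reduction to a Gaussian mixture.} The process $\bar X$ differs by at most $\frac12$ from the stationary fractional Ornstein--Uhlenbeck process with drift $-x$. Uniformly on $\mathcal B$, it follows that $\bar X_0$ has sub-Gaussian tails and $\Pb(\bar X_0\in U)\ge c>0$.

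By stationarity we may observe on $[r,r+\varepsilon]$. Let $\tilde X$ solve the equation with drift $-x$, the same noise, and $\tilde X_0=\bar X_0$. Outside an event of probability $Ce^{-c\ell^2}$, both processes oscillate by less than $\frac12$ on $[0,r]$. In that case, if either lies in $U$ at time $r$, they coincide until they next leave $U$. It therefore suffices to compare the laws of $\tilde X|_{[r,2]}$.

Let $\Psi(w)$ solve $y=-\int_0^\cdot y+I^aw$, and put $\bar B=I^{1+a}\mu$. Then
\[
\tilde X=\varphi+\Psi(W),\qquad\varphi_t=e^{-t}\bar X_0+\bar B_t-\int_0^te^{s-t}\bar B_s\dd s.
\]
The function $\varphi$ is independent of $W|_{[0,2]}$ and holomorphic for $\operatorname{Re}t>0$. Self-similarity, applied on dyadic annuli, shows that $\bar B$ is bounded on the sector $\{|\arg t|\le1,\ 0<|t|\le6\}$. By Fernique's theorem, the supremum $\Lambda$ of $|\varphi|$ on this sector satisfies $\Pb(\Lambda>\ell)\le Ce^{-c\ell^2}$.

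Choose a smooth cutoff $\chi$, equal to $0$ on $[0,r/2]$ and $1$ on $[r,2]$, with $\|\chi\|_{C^2}\le Cr^{-2}$. On $[r,2]$ we have
\[
\tilde X=\Psi\Big(W+\int_0^\cdot u\Big),\qquad u=\mathcal T\varphi:=I^{-a}\big[(\chi\varphi)'+\chi\varphi\big],
\]
and $\|\mathcal T\varphi\|_{L^2[0,2]}\le\ell^C\|\varphi\|_{C^2[r/2,2]}$.

\emph{Step 2: decay of the coordinates.} Expand $\varphi(e^v)$ in Chebyshev polynomials on $[\log(r/2),\log2]$, an interval of length $O(\log\ell)$. The ellipse with these endpoints as foci and with semi-minor axis $1$ is mapped into the sector by the exponential. So the $j$th coefficient is at most $2\Lambda e^{-2\vartheta j}$ in modulus, with $\vartheta=c/\log\ell$.

By Markov's inequality for polynomials, the image under $\mathcal T$ of the $j$th basis function has norm at most $\ell^C(1+j)^4$. Orthonormalize these images in order. The coordinates $u_j$, $j\ge1$, of $u$ in the resulting system satisfy
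\[
|u_j|\le\ell^Ce^{-\vartheta j}\qquad\text{on }\{\Lambda\le\ell\}.
\]
We replace $u$ by $0$ when $\Lambda>\ell$, at a cost of $Ce^{-c\ell^2}$ in total variation. There is then $j_0=O((\log\ell)^2)$ such that $|u_j|\le e^{-\vartheta j/2}$ for $j>j_0$.

\emph{Step 3: finite dimensional approximation.} Given $u$, the density of $W+\int u$ with respect to Wiener measure is $\prod_j\exp(u_j\eta_j-u_j^2/2)$, with independent standard normal $\eta_j$. Split it into the factors $j\le j_0$ and $j>j_0$, and expand each in Hermite polynomials. The term with multi-index $(n_j)$ has squared $L^2$ norm $\prod_ju_j^{2n_j}/n_j!$.

In the first factor, keep the terms of total degree at most $\ell^{C'}$. The squared error is at most $\sum_{k>\ell^{C'}}\|u\|^{2k}/k!\le e^{-2\ell}$ for large $C'$. This leaves $\exp(O((\log\ell)^3))$ terms.

In the second factor, keep the terms with $\sum_jjn_j\le q$, where $q=C'\ell\log\ell$. For large $C'$, the squared error is at most
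\[
e^{-\vartheta q/2}\exp\Big(\sum_{j\ge1}e^{-\vartheta j/2}\Big)\le e^{-\vartheta q/2+2/\vartheta}\le e^{-2\ell}.
\]
The number of terms kept is at most the number of partitions of integers up to $q$, which is $\exp(O(\sqrt q))$.

The two factors are independent and have mean $1$. The product of the truncations is therefore within $3e^{-\ell}$ of the density in $L^1$. After averaging over $u$, every mixture density lies within $3e^{-\ell}$ of one fixed subspace of $L^1$, of dimension
\[
D\le\exp\big(C\sqrt{\ell\log\ell}\big).
\]

\emph{Step 4: counting.} The ball of radius $2$ in this subspace is covered by $(5e^\ell)^D$ balls of radius $e^{-\ell}$. Put $n_0=\lceil2D(\ell+2)\rceil$. Place $n_0$ disjoint rescaled copies of a smooth bump in $[2,3]$, each of width $1/n_0$ and height $cn_0^{-p}$. The choices of signs give $2^{n_0}>(5e^\ell)^D$ drifts in $\mathcal B$.

Two of these drifts correspond to the same ball. Their window laws are within $Ce^{-\ell}=CN^{-2}$ in total variation, so the laws of the two samples are within $C/N$. The drifts themselves are at uniform distance at least $cn_0^{-p}$. Le Cam's two-point bound gives a risk of at least $c'n_0^{-p}$, which proves the theorem.
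\hfill$\square$

\end{document}
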